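# Minimax-Optimal Sampling for Learning Multiple Distributions in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A budget of $n$ samples is divided adaptively among $K$ unknown distributions on $S$ symbols, with the aim of minimizing the largest expected $\ell_1$ error of their empirical distributions. Regret is measured against the best static allocation for the true distributions. The best previous bound known to us is $\widetilde O(n^{-3/4})$, for a fixed alphabet and probabilities bounded away from zero. We show that, for all $K\ge2$, all $2\le S\le\infty$ and $n/K$ above an absolute constant, the minimax regret has order
$$\frac{Ks}{n\sqrt{\log s}},\qquad s=\min\{S,n/K\}.$$
No condition is placed on the probabilities. The rate is $1/n$ on a fixed alphabet and $1/\sqrt{\log(n/K)}$ on a countable one. It is attained by a randomized index policy that samples the distribution whose estimated error is worst.

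**Note to Practitioners**—When several histograms must be equally accurate, as for user groups or for the rows of a transition model, the right sample sizes depend on the histograms themselves. We quantify the cost of learning these sizes during data collection. The cost vanishes even when there are more categories than samples. The results are theoretical, and their constants have not been optimized.

## I. Introduction

Many learning systems estimate one distribution per context and are judged by their least accurate estimate. Some contexts need far more data than others, but which ones do is unknown in advance. The question is how closely an adaptive policy can match an oracle that knows the distributions when it divides the budget.

Shekhar, Javidi and Ghavamzadeh [1] posed this problem for discrete distributions. For the $\ell_1$ distance, which is twice the total variation distance, they obtained regret $\widetilde O(n^{-3/4})$. Their analysis fixes $K$ and $S$ and keeps the distributions in the interior of the simplex. To our knowledge, the optimal rate has remained open, as has the possibility of vanishing regret on unrestricted alphabets. We answer both questions, and make three contributions.

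- We estimate the expected error of an empirical distribution with relative bias $O(1/\sqrt{\log s})$, without any lower bound on its probabilities.
- We give a policy with regret $O(Ks/(n\sqrt{\log s}))$. The bound concerns the actual error at the data-dependent sample sizes.
- We prove a matching lower bound for all adaptive, possibly randomized, policies.

### A. Related Literature

Adaptive allocation for estimating means under squared error was studied in [2], [3], and more recently in [4], [5]. Markov chains and transition models are treated in [6], [7]. Sampling the worst component, so that all components reach a common level, is used in [1]–[3] and, for contextual selection, in [8]. We use the same rule. Under squared error, a learning curve is a variance divided by the sample size. Under $\ell_1$ error, it depends nonsmoothly on every small probability and can be almost flat.

Data-dependent $\ell_1$ error bounds that are tight up to constant factors appear in [9]. Vanishing regret requires greater precision. We obtain it through unbiased estimation of a smooth approximation, and prove its optimality with two nearly indistinguishable priors. Both ideas come from nonsmooth functional estimation [10]–[13].

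Section II states the problem and Section III gives the policy. Section IV proves the matching bounds, and Section V concludes.

## II. Problem Formulation

There are $K\ge2$ sources with distributions $P_1,\dots,P_K$ on a known alphabet of size $S\in\{2,3,\dots,\infty\}$. A policy draws $n\ge K$ independent samples, choosing each source from past observations and its own randomness. Source $k$ receives $N_k\ge1$ samples and is estimated by their empirical distribution $\widehat P_k$.

Let $r_k(m)$ be the expected $\ell_1$ error after a fixed number $m$ of samples. The oracle loss and the regret are
$$L^*=\min_{m_k\in\mathbb Z_{\ge1},\ \sum_k m_k=n}\ \max_k r_k(m_k),\qquad R_n=\max_k\mathbb E\|\widehat P_k-P_k\|_1-L^*.$$

Throughout,
$$s=\min\{S,n/K\},\quad h=(\log(es))^{-1/2},\quad \delta(y)=h\min\{s,y\},\quad \kappa=\sqrt{2/\pi}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. We often use that $h^2s\ge1$, and that any fixed power of $1/h$ is at most a constant times any fixed positive power of $s$.

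Consider one source $P=(p_i)$. Let $X_i(m)$ count symbol $i$ among its first $m$ samples, and put
$$v_i=p_i(1-p_i),\qquad Y_m=\sum_i|X_i(m)-mp_i|,\qquad F(m)=\mathbb EY_m=m\,r(m).$$
A superscript $A$ restricts these sums to a set $A$ of symbols. The process $Y_m^A$ is a submartingale and $Y^A_m/m$ is a reverse submartingale. Hence $F^A$ is nondecreasing and $r^A$ is nonincreasing. The Efron–Stein inequality gives $\operatorname{Var}Y_m^A\le2m\sum_{i\in A}v_i$.

De Moivre's formula [14] states that $F^{\{i\}}(m)=2mv_i\max_x\Pr\{\mathrm{Bin}(m-1,p_i)=x\}$. By Stirling's formula,
$$F^{\{i\}}(m)\asymp\min\{mv_i,\sqrt{mv_i}\},\qquad |F^{\{i\}}(m)-\kappa\sqrt{mv_i}|\le C\min\{1,(mv_i)^{-1/2}\}.\tag{1}$$
For finite $S$, put $\alpha=\kappa\sum_i\sqrt{v_i}$. Then
$$|F(m)-\alpha\sqrt m|\le CS.\tag{2}$$
For $0<\ell\le8$, we also have
$$r(m)\le\ell\quad\Longrightarrow\quad\alpha^2/\ell\le\ell m+CS.\tag{3}$$
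Indeed, at $m'=m+\lceil S/\ell\rceil$, (2) gives $\alpha\sqrt{m'}\le\ell m'+CS$. Now square and divide by $\ell m'$.

Write $\pi_x(\lambda)=e^{-\lambda}\lambda^x/x!$. The Poisson mean absolute deviation is
$$\phi(\lambda)=\lambda\psi(\lambda),\qquad\psi(\lambda)=2\max_x\pi_x(\lambda)=2\pi_{\lfloor\lambda\rfloor}(\lambda).$$
Between integers, $\psi'(\lambda)=-\psi(\lambda)(\lambda-\lfloor\lambda\rfloor)/\lambda$. Thus $\psi$ is nonincreasing and $\phi$ is nondecreasing. Also $\phi(\lambda)=\kappa\sqrt\lambda\,(1+O(1/\lambda))$.

Finally, $\mathrm{Bin}(m,p)$ and $\mathrm{Poi}(mp)$ are within total variation distance $p$ [15]. Coupling their $m$ summands gives an expected absolute difference of at most $mp^2$.

## III. Dynamic Sampling Policy

We first estimate $F(m)$. For $X\sim\mathrm{Poi}(\lambda)$, define
$$\omega(\lambda)=2\psi(2\lambda)-\sqrt2\,\kappa\,\mathbb E(X+1)^{-1/2}.$$
Then $\lambda\omega(\lambda)=\phi(2\lambda)-\kappa\mathbb E\sqrt{2X}$ is the correction that a square-root estimate needs.

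Let $\Lambda$ be the probability density proportional to $(\sin(z/6)/z)^6$, and set
$$\Omega(t)=\frac1h\int_{\mathbb R}\omega(z^2)\Lambda\Big(\frac{t-z}h\Big)dz,\qquad H(\lambda)=\lambda e^{-h^2\lambda/2}\,\Omega(\sqrt\lambda).$$
The function $\Omega$ is even and entire, so $H$ is entire. Let $u(x)$ be the $x$-th derivative of $e^\lambda H(\lambda)$ at zero. Then $u(0)=0$ and $\mathbb Eu(X)=H(\lambda)$. With $j=\lceil m/2\rceil$, our estimate is
$$G_m=\sum_i\Big\{\kappa\sqrt{2X_i(j)\big(1-X_i(j)/j\big)}+u(X_i(j))\Big\}.$$

**Lemma 1.** *There are an absolute constant $C_1$ and random variables $\xi_m\ge0$ such that, for all $m,M\ge1$,*
$$|G_m-F(m)|\le C_1h\min\{S,F(m)\}+\xi_m,\qquad \Big\|\max_{M\le m\le2M}\xi_m\Big\|_8\le Cs^{1/3}\sqrt{\min\{S,M\}}.$$

The proof is in Appendix I. Put $C_2=C_1+1$. The absolute constants $c_0,c_1$ below are chosen in Section IV.

> **Algorithm 1**
>
> **Input:** $K,S,n$.
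>
> **Initialize:** Set $\beta=\min\{1,c_0h\}$ if $S=s$, and $\beta=0$ otherwise. Give each source an independent coin $B\sim\mathrm{Bernoulli}(\beta)$.
>
> **Update:** A source with $m\ge1$ samples has score
> $$J_m=\begin{cases}\max\{hs,\ G_m-C_2hs,\ G_m/(1+C_2h)\},&B=0,\\ \max\{G_m,0\}+c_1s,&B=1,\end{cases}$$
> and index $I(m)=\min_{1\le j\le m}J_j/j$. Set $I(0)=\infty$.
>
> **Allocate:** In each of the $n$ rounds, sample the source with the largest index, breaking ties by label.

For $B=0$, the score has the two properties
$$J_m\le y\ \Rightarrow\ y\ge hs,\ \ G_m\le y+C_2\delta(y);\qquad J_m\ge y>hs\ \Rightarrow\ G_m\ge y+C_2\delta(y).\tag{4}$$

**Theorem 1.** *For suitable absolute constants $c_0,c_1$, Algorithm 1 satisfies $R_n\le CKsh/n$ on every instance, for every $n\ge K$.*

**Remark 1.** The right derivative of $\psi$ vanishes at every positive integer, so a small surplus of samples may barely reduce the error. The coin instead supplies a large surplus with small probability. Using only half of the data in $G_m$ limits the dependence between the final sample size and the final error.

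## IV. Minimax Optimality

We begin by bounding the error at a data-dependent sample size.

**Lemma 2.** *Let $S=s$. Let $N\ge1$ be a bounded random integer such that $\{N>m\}$ depends only on the first $\lceil m/2\rceil$ samples. For integers $1\le m^-\le m^+$, put $D=(m^--N)_+/N+(N-m^+)_+/m^+$. Then*
$$\mathbb E\frac{Y_N}N\le r(m^-)+C[r(m^-)-r(m^+)]+\frac C{m^-}\Big[\delta(F(m^-))+h^2s+(1+F(m^-))\|D\|_2\Big].$$

*Proof.* Let $N'$ be $N$ clipped to $[m^-,m^+]$, and let $A=\{i:m^-v_i\ge h^{-2}\}$. Doob's $L^2$ inequality for the reverse submartingale $(Y_m^{A^c}/m-r^{A^c}(m^-))_+$ gives
$$\mathbb E[Y^{A^c}_{N'}/N']\le r^{A^c}(m^-)+C\sqrt S/(hm^-)\le r^{A^c}(m^-)+Ch^2s/m^-.$$

Put $\alpha_A=\kappa\sum_{i\in A}\sqrt{v_i}$ and $\Theta=\alpha_A(1/\sqrt{m^-}-1/\sqrt{m^+})$. By (1), for $m\ge m^-$,
$$|F^A(m)-\alpha_A\sqrt m|\le Ch|A|\le C\delta(F(m^-)).$$
Consequently $\Theta\le r(m^-)-r(m^+)+C\delta(F(m^-))/m^-$. If $m^+\le4m^-$, optional stopping gives
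$$\mathbb E[Y^A_{N'}/N']\le F^A(m^+)/m^-\le r^A(m^-)+2\Theta+C\delta(F(m^-))/m^-.$$
If $m^+>4m^-$, Doob's inequality for each symbol bounds the same expectation by $2\sum_{i\in A}\sqrt{v_i/m^-}\le C\Theta$.

It remains to remove the clipping. By the submartingale property, the event $N<m^-$ adds at most
$$\mathbb E[Y_{m^-}(1/N-1/m^-)_+]\le\|Y_{m^-}\|_2\|D\|_2/m^-.$$
Here $\|Y_m\|_2\le C(1+F(m))$, by (1) and the variance bound.

The event $N>m^+$ adds at most
$$\frac1{m^+}\sum_{m\ge m^+}\mathbb E[\mathbf 1\{N>m\}(Y_{m+1}-Y_m)].$$
The conditional drift of $|X_i(m)-mp_i|$ is at most $2v_i\mathbf 1\{|X_i(m)-mp_i|<1\}$. Given the first $\lceil m/2\rceil$ samples, this last event has probability at most $C\min\{1,(mv_i)^{-1/2}\}$. By (1), the $m$-th summand is therefore at most $Cr(m)\Pr\{N>m\}$. The whole expression is at most $Cr(m^-)\mathbb ED$. ∎

Each list $I(0),I(1),\dots$ is nonincreasing, so Algorithm 1 takes the $n$ largest entries of the merged lists. Call the $(n+1)$-th largest entry the *level* of the run. When $S=s$, we also consider runs in which one source uses the deterministic *reference score*
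$$J_m^\circ=\max\{F(m),hs\}\quad(B=0),\qquad J^\circ_m=\alpha\sqrt m+c_1S\quad(B=1).$$

**Lemma 3.** *The level $\widehat\ell$ of the actual run, or of a run with one reference score, satisfies $\mathbb E\min\{\widehat\ell,4\}\le L^*+CKsh/n$. Here $C$ may depend on $c_0,c_1$.*

*Proof.* Condition on the coins and fix $\ell\in(L^*,4]$. For a source with oracle allocation $m_k$, put $y_0=L^*m_k$. Monotonicity of $F$ and $r$ shows that $F(m)\le y:=\ell m$ whenever $y\ge y_0$.

Suppose $S=s$, and let $\tau=\min\{m:I(m)\le\ell\}$. By (3), $\alpha^2/\ell\le y_0+CS$, so $\alpha\sqrt m\le(y+y_0)/2+CS$. Every score is at most $\alpha\sqrt m+CS+\xi_m$, with $\xi_m=0$ for reference scores. Hence, for a constant $C'$,
$$J_m>y\quad\Longrightarrow\quad y-y_0\le2\xi_m+C'S.$$
If $B=0$ and $y>y_0+hs$, then $J_m>y$ also implies $\xi_m\ge h^2s$, by (4) and Lemma 1. For either coin, $J_m>y$ and $y-y_0>hs+2C'SB$ thus imply $\xi_m\ge ch^2(y-y_0)$.

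Markov's inequality at $m=\lceil(y_0+z)/\ell\rceil$ now gives
$$\Pr\{\ell\tau>y_0+z+4\}\le(Chs/z)^4,\qquad z>hs+2C'SB.\tag{5}$$
Therefore $\|(\ell\tau-y_0-2C'SB)_+\|_2\le Chs$. Since $\widehat\ell>\ell$ exactly when $\sum_k\tau_k>n$, Minkowski's and Markov's inequalities yield
$$\Pr\{\widehat\ell>\ell\}\le\frac{(CKhs)^2}{\big(n(\ell-L^*)-2C'S\sum_kB_k\big)_+^2}.$$
Integrate the minimum of this bound and one over $\ell$, and use $\mathbb E\sum_kB_k\le c_0Kh$.

If $S>s$, all coins are zero. Let $\tau$ be the first $m$ with $I(m)\le\ell+(2C_1+1)h$. For $y>y_0+hs$, the event $\tau>m$ implies $\xi_m\ge hm$. This has probability at most $(Cs^{1/3}/(h\sqrt m))^8$, which gives (5) again. The same integration applies, with an additional term $Ch=CKsh/n$. ∎

The next lemma compares the error of a source with the level. Define the increasing function $\gamma(\ell)=\ell S/(S+\alpha^2/\ell)$.

**Lemma 4.** *Let $S=s$, and let $c_1$ be a sufficiently large absolute constant. Fix a source. Condition on its coin and on the coins and sample sequences of all other sources. Let $\ell$ be the level when this source uses its reference score, and put $\bar\ell=\min\{\ell,4\}$. Its sample size $N$ in the actual run satisfies*
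$$\mathbb E\frac{Y_N}N\le\begin{cases}\bar\ell-\gamma(\bar\ell)/(4c_1),&B=1,\\ \bar\ell+C_3h\,\gamma(\bar\ell),&B=0\text{ and }h\le1/(8C_1+4),\end{cases}$$
*where $C_3$ does not depend on $c_0$.*

The proof is in Appendix II.

*Proof of Theorem 1.* Suppose $S=s$, and take $c_0\ge\max\{8C_1+4,\,4c_1C_3\}$. Let $\bar\ell_0,\bar\ell_1$ be the values in Lemma 4 for the two coins. By (2), the reference score is larger for $B=1$ when $c_1$ is large, so $\bar\ell_1\ge\bar\ell_0$.

If $\beta=1$, only the first bound of Lemma 4 is needed. Otherwise both apply, and
$$\beta\,\gamma(\bar\ell_1)/(4c_1)\ge C_3h\,\gamma(\bar\ell_0).$$
In either case, the expected error is at most $\mathbb E\bar\ell_B$. Lemma 3 completes this case.

Suppose $S>s$, so that $Ks=n$. For a fixed source, put
$$Z=\sup_{m\ge hs/4}\xi_m/m+\sup_{m\ge hs/4}(Y_m/m-r(m))_+.$$
Lemma 1 on dyadic blocks and McDiarmid's inequality give
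$$\mathbb EZ\le Cs^{1/3}(hs)^{-1/2}+h+2\sum_{m\ge hs/4}e^{-mh^2/2}\le Ch.$$
If $\widehat\ell<4$, some $j\le N$ has $J_j\le\widehat\ell j$, and then $j\ge hs/4$. By (4), Lemma 1 and $r(N)\le r(j)$,
$$Y_N/N\le\min\{\widehat\ell,4\}+Ch+Z.$$
This also holds if $\widehat\ell\ge4$, since the error never exceeds two. Take expectations and apply Lemma 3. ∎

No policy improves on this rate.

**Theorem 2.** *There are absolute constants $c,C$ such that, whenever $K\ge2$, $S\ge2$ and $n\ge CK$, every policy has an instance with $R_n\ge cKsh/n$.*

*Proof.* We assume that $s$ exceeds a large absolute constant. Appendix III covers the remaining case.

*Step 1: two priors.* Put
$$\varepsilon=h/12,\qquad\chi(z)=e^{\mathrm iz}(1-\mathrm iz)^{-16},\qquad f(t)=\varepsilon^{-1}\operatorname{Re}\chi((t-1)/\varepsilon).$$
Closing the contour in the upper half-plane gives $\int f(t)\,dt=\int t^2f(t)\,dt=0$.

Let $\Pi_0$ and $\Pi_1$ be the laws of $\theta=t^2$ when $t$ has density proportional to the positive and the negative part of $f$, respectively. The normalizing constants are equal and absolute. The two laws have the same mean, and both satisfy $\operatorname{Var}\theta\le Ch^2$ and $\mathbb E\theta^6\le C$.

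The formula for $\phi$ gives, uniformly in real $t$,
$$\phi(t^2)=2/e+(4/e)(t-1)_++O((t-1)^2).$$
Rotating the contour to the imaginary axis gives
$$\int(t-1)_+f(t)\,dt=-\varepsilon\int_0^\infty ye^{-y}(1+y)^{-16}dy.$$
It follows that
$$\Delta:=\mathbb E_{\Pi_1}\phi(\theta)-\mathbb E_{\Pi_0}\phi(\theta)\in[ch,Ch].$$

Next, $|\pi_x(8(t+\mathrm iy)^2)|=e^{16y^2}\pi_x(8(t^2+y^2))$, and $|\chi(z+\mathrm iy)|\le e^{-y}(1+z^2)^{-8}$ for $y\ge0$. Shifting the $t$-contour to height $y=1/(32\varepsilon)$ yields
$$\sum_x\Big|\int f(t)\pi_x(8t^2)\,dt\Big|\le Ce^{16y^2-y/\varepsilon}\le Cs^{-2}.\tag{6}$$

*Step 2: the instances.* We choose a large integer $Q$, then a small constant $c_2$, and finally the lower threshold on $s$. Constants in $O(\cdot)$ may depend on $Q,c_2$. Set$$d=\lfloor c_2s\rfloor,\quad K_1=\lfloor K/2\rfloor,\quad K_2=K-K_1,\quad M=\Big\lfloor\frac n{24K}\Big\rfloor,\quad M'=\Big\lfloor\frac{n-K_1M}{K_2}\Big\rfloor.$$
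Then $24M\le M'\le96M$. Put $\rho_b=Qe^{-1/2}+\mathbb E_{\Pi_b}\phi(\theta)$. For large $Q$, we have $1\le\rho_0\le Q$.

There are $K_1$ *test sources*. For one of type $b\in\{0,1\}$, draw $\theta_1,\dots,\theta_d$ independently from $\Pi_b$ and condition on
$$d^{-1}\sum_i\theta_i^3\le\mathbb E_{\Pi_b}\theta^3+1,\qquad\Big|d^{-1}\sum_i\phi(\theta_i)-\mathbb E_{\Pi_b}\phi(\theta)\Big|\le h^2.$$
The excluded event has probability $O(h^{-4}/d)=O(h^2)$. The source has $d$ symbols of masses $\theta_i/M$ and $Qd$ symbols of mass $1/(2M)$.

The other $K_2$ sources are *fixed sources*. Each has $\lfloor e\rho_0dM'/(2M)\rfloor$ symbols of mass $1/M'$.

Call all these symbols *rare*. In each source, one further symbol takes the remaining mass. For small $c_2$, the symbols fit in the alphabet and the rare mass is at most $1/2$.

*Step 3: the learning curves.* In the rest of the proof, errors and regrets are measured in units of $d/M$. Write $\theta_i=Mp_i$ for every rare symbol, and define
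$$\rho(w)=d^{-1}\sum_{i\ \mathrm{rare}}\theta_i\psi(w\theta_i).$$
We claim that, for each source and some $Z\ge0$ with $\mathbb EZ=O(h^2)$,
$$r(m)\le\rho(m/M)+O(h^2)\quad(m\ge M),\qquad Y_m/m\ge\rho(m/M)-Z\quad(m\le192M).\tag{7}$$
For the first bound, Poisson approximation costs $O(1/M)$ units, and the remaining symbol costs $O(d^{-1/2})$ units.

For the second, the error is at least $T_m=2\sum_{i\ \mathrm{rare}}(p_i-X_i(m)/m)_+$. In our units, $T_m$ has mean $\rho(m/M)+O(1/M)$. Its variance is $O(1/d)$, because decreasing functions of distinct multinomial counts have nonpositive covariance [16].

For $m\ge h^2M$, round $m$ up to a multiple $m'$ of $\lceil h^4M\rceil$. Then $m'/m=1+O(h^2)$ and
$$(p_i-X_i(m)/m)_+\ge(p_i-X_i(m')/m')_+-p_i(m'/m-1).$$
Also $\rho(m'/M)\ge(m/m')\rho(m/M)$. Summing standard deviations over the $O(h^{-4})$ grid points proves the claim in this range.

For $m<h^2M$, the error is at least twice the rare mass that is unseen after $\lfloor h^2M\rfloor$ samples. This falls short of $\rho(0)\ge\rho(m/M)$ by a nonnegative amount of mean $O(h^2)$. This proves (7).

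For a fixed source, $\rho(m/M)=(e\rho_0/2)\psi(m/M')+O(1/d)$. Since $\psi(w)\ge2e^{-w}\ge2(2-w)/e$ and errors are nonnegative,
$$\mathbb E[Y_N/N]\ge\rho_0(2-\mathbb EN/M')-O(h^2).\tag{8}$$

For a test source,
$$\rho(w)\ge Qe^{-w/2}+\frac2d\sum_{i\le d}\theta_i\pi_{\lfloor\theta_i\rfloor}(w\theta_i),$$
with equality at $w=1$. The last term and its first two derivatives are bounded by an absolute constant. For large $Q$, the right side is therefore convex on $[0,4]$. Its tangent at one has slope $-\sigma$ with $0<\sigma\le Q$, and is negative at four. Thus, on each instance,
$$\mathbb E[Y_N/N]\ge\rho_b-\sigma\big(\mathbb E\min\{N/M,4\}-1\big)-O(h^2).\tag{9}$$
The symbols of mass $1/(2M)$ also ensure that $\rho(1+t)\le\rho(1)-Qt/6$ for $0\le t\le1$.

*Step 4: incompatible sample sizes.* Let $\varrho\ge0$ be the policy's worst-case regret. We may assume $\varrho\le\Delta/8$.

First draw all test sources independently with type zero. Allocating $M$ samples to each test source and $M'$ to each fixed source gives $L^*\le\rho_0+O(h^2)$. By (8), each fixed source has $\mathbb EN\ge M'(1-\varrho-O(h^2))$. The budget constraint then gives a test source $k$ with
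$$\mathbb E_0N_k/M\le1+192\varrho+O(h^2).\tag{10}$$

Now change only source $k$ to type one. The oracle can move $\lceil6\Delta M/Q\rceil$ samples to it from one fixed source. This gives
$$L^*\le\rho_0e^{\Delta/(4Q)}+O(h^2)\le\rho_0+\Delta/2+O(h^2).$$
Since $\rho_1=\rho_0+\Delta$, (9) implies
$$\mathbb E_1\min\{N_k/M,4\}\ge1+\Delta/(4Q).\tag{11}$$

The variable $\min\{N_k,4M\}$ depends on source $k$ only through its first $4M$ samples. Except with probability $e^{-cM}$, these can be generated from the counts in a sample of size $\mathrm{Poi}(8M)$. Given the masses, those counts are independent Poisson variables.

Replace the mean of the non-rare count by $8(M-Qd/2-d\,\mathbb E\theta)$, which is the same under both priors. Since $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(a'))\le|\sqrt a-\sqrt{a'}|$, this costs at most $Ch\sqrt{d/M}$. Removing the conditioning costs $O(h^2)$. By (6), the resulting product laws differ by at most $Cd/s^2$.

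The two expectations of $\min\{N_k/M,4\}$ therefore differ by at most $Ch\sqrt{d/M}+O(h^2)$. For small $c_2$ and large $s$, this is at most $\Delta/(8Q)$. Together with (10) and (11), it forces $\varrho\ge ch$. Finally, the unit $d/M$ has order $Ks/n$. ∎

**Remark 2.** As in [1], the output is the empirical distribution. Theorem 2 covers every allocation rule for this problem. It makes no claim about procedures that also change the estimator.

## V. Conclusion

The minimax regret for learning $K$ distributions uniformly well in $\ell_1$ is $\Theta(Ks/(n\sqrt{\log s}))$, where $s=\min\{S,n/K\}$. For fixed $K$ and $S$, this improves $\widetilde O(n^{-3/4})$ to the optimal $\Theta(1/n)$. On countable alphabets, vanishing regret is possible without assumptions, at the optimal rate $1/\sqrt{\log(n/K)}$. The corresponding rates for smoothed estimators, and for samples collected along a Markov trajectory, are not addressed here.

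## Appendix I: Proof of Lemma 1

*Approximation.* The formulas for $\psi$, with $\mathbb E\sqrt X=\sqrt\lambda+O(\lambda^{-1/2})$, give $|\omega(\lambda)|\le C(1+\lambda)^{-3/2}$. The same bound holds almost everywhere for $|\omega'|$. Indeed, the derivative of a Poisson expectation is the expectation of the forward difference. Thus $t\mapsto\omega(t^2)$ has derivative bounded by $C/(1+t^2)$.

Since $\Lambda$ has a finite third absolute moment, $|\Omega(t)-\omega(t^2)|\le Ch/(1+t^2)$. Using $1-e^{-h^2\lambda/2}\le h\sqrt\lambda$, we obtain
$$|H(\lambda)-\lambda\omega(\lambda)|\le Ch\min\{\lambda,1\}.\tag{12}$$

We have $|\Lambda(z+\mathrm iy)|\le Ce^{|y|}(1+|z|)^{-6}$, and hence $|\Omega(t+\mathrm iy)|\le Ce^{|y|/h}$. On the circle $|\lambda|=x$, put $y=\operatorname{Im}\sqrt\lambda$, so that $\operatorname{Re}\lambda=x-2y^2$. There
$$|e^\lambda H(\lambda)|\le Cx\,e^{(1-h^2/2)x-y^2+|y|/h}\le Cx\,e^{(1-h^2/2)x}s^{1/4}.$$
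Cauchy's estimate and Stirling's formula give, for $x\ge1$,
$$|u(x)|\le Cx^{3/2}e^{-h^2x/2}s^{1/4}\le Cs^{1/3}(1+x)^{-3/2}.\tag{13}$$

*Bias.* Put $g(x)=\kappa\sqrt{2x}+u(x)$ and $q(p)=\sqrt p-\sqrt{p(1-p)}$. Then $G_m=\sum_i\{g(X_i(j))-\kappa\sqrt{2j}\,q(X_i(j)/j)\}$. Center it at
$$\bar G_m=\sum_i\{\mathbb Eg(X_i(j))-\kappa\sqrt{2j}\,q(p_i)\}.$$
Let $\lambda_i=jp_i$. By (13) and Poisson approximation, $|\mathbb Eu(X_i(j))-H(\lambda_i)|\le Cs^{1/3}p_i$. There are two cases.

- Suppose $\lambda_i\le h^{-2}$. Replacing binomials by Poissons in $\mathbb E\sqrt{X_i(j)}$ and $F^{\{i\}}(2j)$ costs at most $C\lambda_ip_i$. Moreover, $\sqrt j\,q(p_i)\le\sqrt{\lambda_i}\,p_i$. Now apply (12).
- Suppose $\lambda_i>h^{-2}$. Then $|H(\lambda_i)|\le Ch$ and $|\mathbb E\sqrt{X_i(j)}-\sqrt{\lambda_i}|\le Ch$. By (1), $|F^{\{i\}}(2j)-\kappa\sqrt{2jv_i}|\le C(h+p_i)$.

In both cases, the $i$-th term of $\bar G_m$ differs from $F^{\{i\}}(2j)$ by at most $Ch\min\{\lambda_i,1\}+Cs^{1/3}p_i$. Also $|F(2j)-F(m)|\le2$, and (1) gives $\sum_i\min\{\lambda_i,1\}\le\min\{S,1+CF(m)\}$. Hence
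$$|\bar G_m-F(m)|\le C_1h\min\{S,F(m)\}+Cs^{1/3}.$$
Take $\xi_m=|G_m-\bar G_m|+Cs^{1/3}$.

*Fluctuations.* It suffices to consider a block $M\le j\le2M$. Put $V=\min\{S,M\}$.

We have $|q(x)-q(p)|\le2|\sqrt{1-x}-\sqrt{1-p}|$. The $q$-terms with $p_i\le1/2$ therefore contribute at most $CY_j/\sqrt j$. Its maximum over the block has $L^8$ norm at most $C\sqrt V$, by Doob's and McDiarmid's inequalities and $F(2M)\le C\sqrt{MV}$.

A symbol with $p_i>1/2$ contributes at most $C|\sqrt{j-X_i(j)}-\sqrt{j(1-p_i)}|$. By Doob's and Rosenthal's inequalities, the maximal deviation of its count has $L^8$ norm at most $C(1+\sqrt{M(1-p_i)})$. Its contribution thus has norm at most $C$.

It remains to treat $\Gamma_j=\sum_ig(X_i(j))$. Write $\nabla$ for the forward difference. By (13), with $W=Cs^{1/3}$,
$$|\nabla g(x)|\le W(1+x)^{-1/2},\qquad|\nabla^2g(x)|\le W(1+x)^{-3/2}.$$

We use the moment Efron–Stein inequality [17]. For a function $U$ of independent variables, it gives
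$$\|U-\mathbb EU\|_8\le C\Big\|\sum_a\mathbb E'(U-U^{(a)})^2\Big\|_4^{1/2},$$
where $U^{(a)}$ resamples variable $a$ and $\mathbb E'$ averages over the new copy. For $U=\sum_ig_i(X_i(t))$, the sum inside the norm is at most
$$2\sum_i\big\{X_i(t)[\nabla g_i(X_i(t)-1)]^2+tp_i[\nabla g_i(X_i(t))]^2\big\}.$$
Apply this with $g_i=g$ and with $g_i=tp_i\nabla g$. At most $\min\{S,t\}$ symbols are observed, and $\mathbb E(1+X_i(t))^{-a}\le C_a(1+tp_i)^{-a}$. Writing $A_t=\sum_ip_i\nabla g(X_i(t))$, we obtain
$$\|\Gamma_M-\mathbb E\Gamma_M\|_8\le CW\sqrt V,\qquad\|A_t-\mathbb EA_t\|_8\le CW\sqrt V/t\quad(M\le t\le2M).$$

Finally, $\Gamma_j-\Gamma_M-\sum_{t=M}^{j-1}A_t$ is a martingale with increments bounded by $2W$. Its predictable variation over the block is at most $W^2\sum_t\sum_ip_i/(1+X_i(t))$, whose $L^4$ norm is at most $CW^2V$. The martingale Rosenthal inequality [18] bounds its maximum by $CW\sqrt V$ in $L^8$. Adding these bounds proves the lemma. ∎

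## Appendix II: Proof of Lemma 4

If $\ell\ge4$, both claims follow from $Y_N/N\le2$. Assume $\ell<4$ and put $b=\alpha^2/\ell$. In this appendix, $C$ does not depend on $c_0,c_1$.

*Comparison with the reference run.* Let $m^*$ be the source's sample size in that run, and let $I^\circ$ be its index. Then $I^\circ(m^*)\le\ell\le I^\circ(m^*-1)$. Moreover,
$$N>m^*\ \Rightarrow\ J_{N-1}\ge\ell(N-1);\qquad N<m^*\ \Rightarrow\ J_j\le\ell j\ \text{ for some }j\le N.\tag{14}$$
In the first case, the entry $I(N-1)$ precedes another source's entry that the reference run took. In the second, $I(N)$ follows another source's entry that the reference run left.

Given the other lists, $\{N>m\}$ is determined by $I(m)$. Thus Lemma 2 applies.

*A deviation bound.* Suppose $\zeta_j\ge0$ and $\|\max_{M\le j\le2M}\zeta_j\|_8\le\sigma$ for all $M$. Fix $y^\circ\ge\underline y>0$. Writing $y=\ell j$, call $j$ *exceptional* if $y\ge\underline y$ and $|\sqrt{yy^\circ}-y|\le\zeta_j$. Define
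$$D^*=\sup_{j\ \mathrm{exceptional}}\frac{|y-y^\circ|+\zeta_j}{\min\{y,y^\circ\}},$$
with value zero if no $j$ is exceptional. Then
$$\|D^*\|_2\le C(\sigma+\sigma^4/\underline y^3)/y^\circ.\tag{15}$$

Indeed, for $y^\circ/4\le y\le4y^\circ$, the ratio is at most $16\zeta_j/y^\circ$. Below this range we have $\zeta_j\ge\sqrt{yy^\circ}/2$, and above it $\zeta_j\ge y/2$. In both cases the ratio is at most $24\zeta_j^4/(y^3y^\circ)$. Summing over dyadic blocks proves (15).

*The case $B=1$.* Let $m^\circ\in[m^*-1,m^*]$ solve $\alpha\sqrt{m^\circ}+c_1S=\ell m^\circ$, and put $y^\circ=\ell m^\circ$. Then
$$c_1S\le y^\circ\le b+2c_1S,\qquad\ell m^*\le2y^\circ.$$
By (2) and Lemma 1, $|J_j-J_j^\circ|\le\zeta_j:=CS+\xi_j$. Since $J_j^\circ/\sqrt j$ decreases, $J^\circ_j\ge\sqrt{yy^\circ}$ for $j\le m^\circ$. The reverse inequality holds for $j\ge m^\circ$.

Each time supplied by (14) is therefore exceptional, with $\underline y=S$ and $\sigma=CS$. Taking $m^-=m^+=m^*$ gives $D\le CD^*$, and so $\|D\|_2\le CS/y^\circ$.

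By (2), $F(m^*)\le\ell m^*-(c_1-C)S$. For large $c_1$, Lemma 2 yields
$$\mathbb E[Y_N/N]\le\ell-(c_1-C)S/m^*\le\ell-S/m^*\le\ell-\gamma(\ell)/(4c_1).$$

*The case $B=0$.* Put $C'=4C_1+2$, so that $C'h\le1/2$. Let $m^+=m^*+1$. Let $m^-$ be the least $m$ satisfying
$$\ell m\ge hs,\qquad F(m)\le\ell m+C'\delta(\ell m).\tag{16}$$
Then $m^-\le m^*$. Write $y^\pm=\ell m^\pm$ and $y^\circ=b+S$.

Since $I^\circ(m^*-1)\ge\ell$, either $\ell(m^*-1)\le hs$ or $r(m^*-1)\ge\ell$. In both cases, monotonicity of $F$ gives
$$r(m^+)\ge\min\{\ell,r(m^-)\}(1-2/m^+),$$
and (2) gives $y^+\le b+CS$. Applying (3) at $m^-$, with level $\ell(1+C'\delta(y^-)/y^-)$, gives $b\le y^-+CS$. Consequently,
$$|y^\pm-y^\circ|\le CS,\qquad y^\pm\ge chy^\circ,\qquad\delta(y^-)/m^-\le Ch\gamma(\ell).\tag{17}$$
Since $\delta(y^-)\ge h^2s\ge1$ and $F(m^-)\le2y^-$, Lemma 2 reduces to
$$\mathbb E[Y_N/N]\le\ell+Ch\gamma(\ell)+C\ell\|D\|_2.\tag{18}$$

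Suppose $N<m^-$, and take $j\le N$ from (14), with $y=\ell j$. If $\xi_j\le h^2s$, then (4) and Lemma 1 imply
$$F(j)-C_1\delta(F(j))\le y+(C_2+1)\delta(y).$$
This gives $F(j)\le3y$, and then (16) holds at $j$, contradicting the choice of $m^-$. Hence $\xi_j>h^2s$. By (2), (4) and Lemma 1, we also have $\sqrt{by}-y\le\xi_j+CS$.

Suppose instead that $N>m^+$, and take $j=N-1$. Then $F(j)\le y$ and $y>hs$. Now (4) and (14) give $\xi_j\ge h^2s$ and $y-\sqrt{by}\le\xi_j+CS$.

In the first case $y\le y^\circ+CS$, and in the second $y\ge y^\circ-CS$. In both,
$$|\sqrt{yy^\circ}-y|+S\le\xi_j+CS\le Ch^{-2}\xi_j=:\zeta_j.$$
Thus $j$ is exceptional with $\underline y=hs$, and (17) gives $D\le CD^*/h$.

Lemma 1 allows $\sigma=Ch^{-2}s^{5/6}\le Ch^2s$. By (15), $\|D\|_2\le ChS/y^\circ=Ch\gamma(\ell)/\ell$. Substitution in (18) finishes the proof. ∎

## Appendix III: Proof of Theorem 2 for Bounded $s$

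It suffices to prove $R_n\ge cK/n$ using Bernoulli sources.

*The case $K\ge512$.* When every source is constantly zero, some source receives at most $2n/K$ samples with probability at least $1/2$. Change that source to $\mathrm{Bernoulli}(p)$, where $p=K/(4n)$. Its estimate remains zero with probability at least $1/4$, so its expected $\ell_1$ error is at least $p/2$. Meanwhile, $L^*\le2\sqrt{p/(n-K+1)}\le p/4$.

*The case $K<512$.* We may assume that the regret is at most $1/n$ on every instance. Comparison with equal allocation then bounds the loss on Bernoulli instances by $33/\sqrt n$.

Let source 1 be $\mathrm{Bernoulli}(\theta)$, and let all others be constantly zero. Put $p=66/\sqrt n$ and $m=\lfloor1/(2p)\rfloor$. Changing source 2 to $\mathrm{Bernoulli}(p)$ would give it expected error at least $p\Pr_\theta\{N_2\le m\}$. Hence $\Pr_\theta\{N_2>m\}\ge1/2$. For $N'=\max\{N_1,\lceil n/2\rceil\}$, it follows that
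$$\mathbb E_\theta(n-N')\ge c\sqrt n\qquad\text{for every }\theta.\tag{19}$$

Give $\theta$ the uniform prior, put $v=\theta(1-\theta)$, and reveal the first $N'$ samples of source 1. The posterior is $\mathrm{Beta}(a,b)$ with $\nu=a+b=N'+2$. Put $\mu=a/\nu$ and $\widehat v=\mu(1-\mu)$. Direct integration shows that its smallest mean absolute error is
$$\frac{2x^a(1-x)^b}{\nu\,\mathrm B(a,b)},$$
where $x$ is its median.

For $a,b>1$, the median lies between the mode and the mean [19], so $|x-\mu|\le C/\nu$. Stirling's formula therefore bounds the last display below by
$$\kappa\sqrt{\widehat v/\nu}\,\big(1-C/(\nu\widehat v)\big).$$
This bound is trivial when $\nu\widehat v\le C$.

We have $\widehat v\ge\mathbb E[v\mid\text{data}]$ and $\mathbb Ev^{-1/2}<\infty$. Jensen's inequality, (19), and $(N')^{-1/2}\ge n^{-1/2}(1+(n-N')/(2n))$ now give
$$\mathbb E\|\widehat P_1-P_1\|_1\ge2\kappa\,\mathbb E\sqrt{v/N'}-Cn^{-3/2}\ge2\kappa\,\mathbb E\sqrt{v/n}+c/n-Cn^{-3/2}.$$
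By (1), giving source 1 exactly $n-K+1$ samples shows that $\mathbb EL^*\le2\kappa\,\mathbb E\sqrt{v/n}+Cn^{-3/2}$. For large $n$, the average regret is thus at least $c/n$. ∎

## References

[1] S. Shekhar, T. Javidi, and M. Ghavamzadeh, "Adaptive sampling for estimating probability distributions," *ICML*, 2020.

[2] A. Antos, V. Grover, and C. Szepesvári, "Active learning in heteroscedastic noise," *Theoretical Computer Science*, vol. 411, 2010.

[3] A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, P. Auer, and A. Antos, "Upper-confidence-bound algorithms for active learning in multi-armed bandits," arXiv:1507.04523, 2015.

[4] Z. Wei, H. Zhong, and X. Li, "Exploration-free algorithms for multi-group mean estimation," arXiv:2510.10374, 2025.

[5] A. Aznag, R. Cummings, and A. N. Elmachtoub, "A complexity measure for active learning in multi-group mean estimation," arXiv:2606.14690, 2026.

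[6] M. S. Talebi and O.-A. Maillard, "Learning multiple Markov chains via adaptive allocation," *NeurIPS*, 2019.

[7] J. Tarbouriech, S. Shekhar, M. Pirotta, M. Ghavamzadeh, and A. Lazaric, "Active model estimation in Markov decision processes," *UAI*, 2020.

[8] G. Zhang, S. Chen, K. Huang, and Y. Peng, "Efficient learning for selecting top-$m$ context-dependent designs," arXiv:2305.04086, 2023.

[9] D. Cohen, A. Kontorovich, and G. Wolfer, "Learning discrete distributions with infinite support," *NeurIPS*, 2020.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[11] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, vol. 39, 2011.

[12] G. Valiant and P. Valiant, "The power of linear estimators," *FOCS*, 2011.

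[13] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Transactions on Information Theory*, vol. 64, 2018.

[14] P. Diaconis and S. Zabell, "Closed form summation for classical distributions: Variations on a theme of de Moivre," *Statistical Science*, vol. 6, 1991.

[15] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 95, 1984.

[16] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, vol. 11, 1983.

[17] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, "Moment inequalities for functions of independent random variables," *Annals of Probability*, vol. 33, 2005.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, vol. 1, 1973.

[19] R. A. Groeneveld and G. Meeden, "The mode, median, and mean inequality," *The American Statistician*, vol. 31, 1977.
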